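# A Bernstein–von Mises Theorem for Bayes–Sard Cubature on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes–Sard cubature returns a posterior distribution for an integral. We ask whether its credible intervals can be trusted when the integrand is deterministic and the kernel parameters are fitted to the data. The setting is $n$ independent uniform nodes on the sphere $\mathbb S^{d-1}$, where $d\to\infty$, $n$ grows polynomially in $d$, and the space of exactly integrated polynomials is small compared with $n$. The kernel is Gaussian, Matérn or another scale mixture of Gaussians. Its amplitude is marginalised, and its length-scale maximises the marginal likelihood over a prescribed bounded range. The integrand need not be smooth, but its high-degree part must be non-negligible and uniformly square integrable. We prove that the error is asymptotically normal and that credible intervals have at least their nominal frequentist coverage in the limit. With one exception, the coverage is exact and the asymptotic variance attains a minimax bound for linear rules on the same nodes. The exception arises when $n$ has the order of an integer power of $d$ and no length-scale in the range matches an explicit ratio determined by the integrand. For the Gaussian kernel, a sufficiently long range removes it.

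## 1 Introduction

The subject of this paper is the error estimate that a probabilistic cubature method attaches to an integral $I(f)=\int f\,\mathrm d\nu$. Bayesian cubature [11, 15, 4, 13] models $f$ as a Gaussian process and reports the posterior law of $I(f)$. Karvonen, Oates and Särkkä [9] added a polynomial mean with a flat prior. The resulting *Bayes–Sard cubature* is exact on a chosen space $\pi$. In their high-dimensional experiment it was far less sensitive to the length-scale than the standard method. They left open the quality of its uncertainty quantification once kernel parameters are estimated.

The difficulty is that an actual integrand is not drawn from the prior. Monte Carlo intervals rest on the central limit theorem, and the lack of a comparable justification is a standing objection to Bayesian cubature [17, Sec. 10.3]. For Sobolev kernels in fixed dimension, estimating the amplitude limits over-confidence to a factor of about $\sqrt n$ [10]. Parameter estimates for deterministic functions are studied in [23, 19]. Exact coverage has been obtained when evaluations carry observation noise [24]. To our knowledge, no published result gives the limiting coverage for noiseless evaluations when both amplitude and length-scale are fitted.

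We show that the question has a precise answer on high-dimensional spheres. With about $d^q$ random nodes, harmonics of degree below $q$ are resolved, while those of degree above $q$ act as white noise. Only one feature of the integrand then remains to be fitted: its energy in degree $q$ relative to the energy above. The length-scale can fit this ratio.

The spectral part of this picture is known from kernel regression [7], including the Marchenko–Pastur law at $n\asymp d^q$ [12, 14, 22]. Those works concern spectra and prediction error, whereas a credible interval requires the law of a fluctuation of size $n^{-1/2}$. The closest such result that we know is the central limit theorem of Portier and Segers [18], which allows $o(\sqrt n)$ control variates. Here the effective number of control variates can be proportional to $n$. We also borrow two ideas. Dicker and Erdogdu [6] used invariance to show that a random-effects likelihood can be consistent for fixed effects in linear regression. The martingale treatment of resolvents is standard in random matrix theory [1].

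Under Assumption 2.2 below, the contributions are (i) the limit law of the Bayes–Sard output with estimated amplitude and length-scale; (ii) a proof that its intervals are asymptotically valid, with a criterion for exactness; (iii) a matching lower bound for linear rules in the exact case; and (iv) the limiting coverage at a misspecified length-scale, for $n=O(d^q)$.

## 2 Methods

This section defines the method and states the results. Proofs are in the supplementary material.

### 2.1 The Bayes–Sard Model on the Sphere

Let $\nu$ be the uniform distribution on $\mathbb S^{d-1}$ and $\|\cdot\|$ the norm of $L^2(\nu)$. The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension $D_j\sim d^j/j!$. We write $f_j$ for the projection of $f$ on $\mathcal H_j$, and $f_{>j}=\sum_{i>j}f_i$. The exactness space is $\pi=\mathcal H_0\oplus\dots\oplus\mathcal H_m$, and $Q=\dim\pi$.

**Definition 2.1 (Kernel).** Fix a probability measure $M$ on $(0,\infty)$. For $\ell>0$ let
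$$
k_\ell(x,x')=\int e^{-u|x-x'|^2/(2\ell^2)}\,\mathrm dM(u)=\sum_{i\ge0}c_i(\ell)(x\cdot x')^i,\qquad c_i(\ell)=\int e^{-u/\ell^2}\frac{(u/\ell^2)^i}{i!}\,\mathrm dM(u).
$$

The Gaussian, Matérn and rational quadratic kernels have this form.

Given nodes $X=(x_1,\dots,x_n)$, the Bayes–Sard estimate $\mu_\ell$ uses the weights that minimise the worst-case error for $k_\ell$ subject to exactness on $\pi$. The minimum $\sigma_\ell$ is the posterior standard deviation [9].

Let $K_\ell$ be the kernel matrix. Let the columns of $N$ be an orthonormal basis of $\{p_X:p\in\pi\}^\perp\subset\mathbb R^n$, and put
$$
S_\ell=f_X^\top N(N^\top K_\ell N)^{-1}N^\top f_X .
$$
Multiply the kernel by an amplitude $\lambda$ with prior $\mathrm d\lambda/\lambda$. As in [15], the posterior of $I(f)$ becomes Student-$t$, with $n-Q$ degrees of freedom, location $\mu_\ell$ and squared scale
$$
s_\ell^2=\sigma_\ell^2S_\ell/(n-Q).
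$$
The marginal likelihood of this model is proportional to $\exp\{-\tfrac12(n-Q)\Lambda(\ell)\}$, where
$$
\Lambda(\ell)=\log\frac{S_\ell}{n}+\frac1{n-Q}\log\det(N^\top K_\ell N).
$$
The experiments in [9] used the zero-mean likelihood instead, and mentioned this one as an alternative.

### 2.2 The High-Dimensional Regime

All limits are taken as $d\to\infty$. The sample size and the integrand depend on $d$.

**Assumption 2.2.** The integers $q>m\ge0$ and the number $\ell_+>0$ are fixed.

1. The nodes are independent with law $\nu$, and $d^{q-3/4}\le n\le d^{q+1/4}$.
2. The length-scale ranges over $L_d=(0,\ell_+]$ if $m=q-1$, and over $L_d=[(\log d)^{-1/4},\ell_+]$ if $m<q-1$.
3. The integrand $f\in L^2(\nu)$ is scaled so that $\|f_{>q}\|=1$. The functions $f_{>q}^2$ are uniformly integrable over $d$, and $\|f_{>m}\|$ is bounded.

As $q$ varies, the windows in the first condition cover all polynomial sample sizes $n\ge d^{m+1/4}$. The method is scale equivariant, so the scaling in the third condition is only a normalisation. The component of $f$ in $\pi$ is unrestricted.

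After passing to a subsequence, we may and do assume that
$$
n/D_q\to\tau\in[0,\infty],\qquad \|f_q\|^2\to\theta_*\in[0,\infty).
$$
The counterpart of $\theta_*$ for the kernel is
$$
\vartheta(\ell)=\frac{c_q(\ell)}{\sum_{i>q}c_i(\ell)},\qquad \Theta=\max_{0<\ell\le\ell_+}\vartheta(\ell).
$$
The function $\vartheta$ is continuous and positive, and tends to zero as $\ell\to0$. For the Gaussian kernel it is strictly increasing, and comparison with a geometric series gives $\Theta\ge(q+1)\ell_+^2-1$.

For $\tau<\infty$, let $\langle\cdot\rangle$ denote integration in $t$ against the Marchenko–Pastur law with mean one and variance $\tau$. For $\tau=0$ this law is the point mass at one. Set
$$
r_\theta(t)=\frac1{1+\theta t},\qquad e(t)=1+\theta_*t,\qquad V(\theta)=\frac{\langle r_\theta^2e\rangle}{\langle r_\theta\rangle^2},\qquad U(\theta)=\frac{\langle r_\theta e\rangle}{\langle r_\theta\rangle}.
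$$
Let $v$ be the positive root of
$$
v^2-(1+\theta_*-\theta_*\tau)v-\theta_*\tau=0,
$$
and let $v=1$ if $\tau=\infty$. In all cases $1\le v\le1+\theta_*$.

### 2.3 Calibration Results

An *empirical Bayes length-scale* is any random $\hat\ell\in L_d$ with $\Lambda(\hat\ell)\le\inf_{L_d}\Lambda+o_P(1)$.

**Theorem 2.3 (Bernstein–von Mises).** *Let Assumption 2.2 hold and let $\hat\ell$ be an empirical Bayes length-scale.*

*(i) If $\tau\in\{0,\infty\}$ or $\theta_*\le\Theta$, then*
$$
\sqrt n\,\big(\mu_{\hat\ell}-I(f)\big)\Rightarrow\mathcal N(0,v)\qquad\text{and}\qquad ns_{\hat\ell}^2\xrightarrow{P}v .
$$
*In particular, the total variation distance between the posterior and $\mathcal N(\mu_{\hat\ell},v/n)$ tends to zero in probability.*

*(ii) Otherwise the two limits are $\mathcal N(0,V(\Theta))$ and $U(\Theta)$, and $V(\Theta)<U(\Theta)\le1+\theta_*$.*

Since $1+\theta_*\le\liminf\operatorname{Var}_\nu f$, the limiting variance never exceeds that of Monte Carlo.

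**Corollary 2.4 (Coverage).** *Under Assumption 2.2, the central credible interval of level $1-\alpha$ at $\hat\ell$ contains $I(f)$ with probability at least $1-\alpha-o(1)$. In case (i) this probability tends to $1-\alpha$.*

The variance $v$ cannot be improved by a linear rule, even one that knows the integrand up to a rotation.

**Proposition 2.5 (Optimality).** *Let Assumption 2.2 hold, and let $w(X)\in\mathbb R^n$ be any measurable weights that sum to one. With the supremum taken over rotations $O$,*
$$
\liminf_{d\to\infty}\ n\sup_O\ \mathbb E\Big(\sum_iw_i(X)f(Ox_i)-I(f)\Big)^2\ge v .
$$

The length-scale may also be integrated out.

**Corollary 2.6 (Hierarchical prior).** *Give $\ell$ a fixed positive probability density on $(0,\ell_+]$, restricted to $L_d$. In case (i) of Theorem 2.3, the total variation distance between the resulting posterior of $I(f)$ and $\mathcal N(\mu_{\hat\ell},v/n)$ tends to zero in probability.*

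### 2.4 Misspecified Length-Scales

**Theorem 2.7 (Misspecified length-scale).** *Let Assumption 2.2 hold with $\tau<\infty$. Let $\tilde\ell\in L_d$, possibly data-dependent, satisfy $\vartheta(\tilde\ell)\xrightarrow{P}\theta$. Then*
$$
\sqrt n\,\big(\mu_{\tilde\ell}-I(f)\big)\Rightarrow\mathcal N(0,V(\theta))\qquad\text{and}\qquad ns_{\tilde\ell}^2\xrightarrow{P}U(\theta).
$$
*If $\theta\le\theta_*$, then $V(\theta)\le U(\theta)\le1+\theta_*$, with equalities at $\theta=0$. If $\theta>\theta_*$ and $\tau>0$, then $V(\theta)>U(\theta)$. If $\tau=0$, the conclusions hold with $V=U=1+\theta_*$ whether or not $\vartheta(\tilde\ell)$ converges.*

For the Gaussian kernel and $n\asymp d^q$, a length-scale that is too short therefore preserves validity. One that is too long causes over-confidence.

**Remark 2.8 (Standard Bayesian cubature).** Take the Gaussian kernel with $\ell^2\log d\to0$, and let $\|f\|$ be bounded. The kernel mean and, with high probability, the off-diagonal entries of $K_\ell$ are smaller than every power of $d$. The standard posterior then collapses at zero, whatever the value of $I(f)$. With $m=q-1$ and $\tau<\infty$, Bayes–Sard cubature has asymptotically exact coverage at the same length-scale, by Theorem 2.7 with $\theta=0$.

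## 3 Examples

### 3.1 Exponential Integrands

The bond price in [9] is the mean of the exponential of a linear form. Its spherical analogue is $f(x)=\exp(a\sqrt d\,x\cdot u)$, with $|u|=1$ and $a>0$ fixed.

The density of $\sqrt d\,x\cdot u$ converges to the standard normal density and is bounded by a multiple of it. Hence $\|f_j\|^2\to e^{a^2}a^{2j}/j!$, and Assumption 2.2(3) holds after scaling. For the Gaussian kernel this gives $\theta_*=\vartheta(1/a)$ for every $q$. Coverage is therefore asymptotically exact in every window, provided that $\ell_+\ge1/a$.

### 3.2 Over-Confidence at a Long Length-Scale

Let $\tau=1$ and $\theta_*=0$. Equation (A5) below and its derivative in $\theta$ give
$$
U(\theta)=1,\qquad V(\theta)=\frac{(1+\sqrt{1+4\theta})^2}{4\sqrt{1+4\theta}} .
$$
At $\theta=20$ a nominal 95% interval has limiting coverage of about 76%. As $\theta\to\infty$, the limiting coverage tends to zero. Estimating the length-scale restores exact coverage.

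## 4 Conclusion

On high-dimensional spheres, and under Assumption 2.2, Bayes–Sard credible intervals with fitted kernel parameters are asymptotic confidence intervals. When the length-scale can match one energy ratio, they have exact coverage and are centred at an estimate with the best variance available to linear rules.

The results are asymptotic and require independent nodes. Rotation invariance is used to remove the bias caused by fitting and integrating on the same nodes. Gaussian integrals can be brought into this setting by a measure-preserving change of variables, provided that the transformed integrand satisfies Assumption 2.2. Nothing is proved here for product kernels used directly on the cube.

---

# Supplementary Material

## A Proof of Results in the Main Text

Inside matrix products, a function stands for its vector of values at the nodes. We write $|\cdot|$ for the Euclidean norm and, for matrices, $\|\cdot\|$ for the operator norm. Constants do not depend on $d$ or $\ell$.

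Subtracting an element of $\pi$ changes neither the error nor $s_\ell$ nor $\Lambda$. We therefore assume $f=f_{>m}$, so that $I(f)=0$, and write
$$
f=f_{\rm lo}+h,\qquad f_{\rm lo}=\sum_{m<j<q}f_j,\qquad h=f_q+f_{>q}.
$$

### A.1 Preliminaries

Let $P_j$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$, normalised by $P_j(1)=1$. We use the following standard facts.

**(F1)** [5] An orthonormal basis $y_j$ of $\mathcal H_j$ satisfies $y_j(x)^\top y_j(x')=D_jP_j(x\cdot x')$. With $t=x_1\cdot x_2$, we have $\mathbb EP_j(t)^2=1/D_j$, and a kernel $\varphi(x\cdot x')$ acts on $\mathcal H_j$ as multiplication by $\mathbb E[\varphi(t)P_j(t)]$. For fixed $t$, $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

**(F2)** [2] A polynomial $g$ of degree at most $j$ satisfies $\|g\|_{L^p}\le(p-1)^{j/2}\|g\|$ for $p\ge2$.

**(F3)** (Efron–Stein [3]) For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$ whenever $F^{(i)}$ does not depend on the $i$th variable.

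**(F4)** Let $Y$ have $n$ i.i.d. isotropic rows in $\mathbb R^D$, each of squared norm $D$, and let $G=YY^\top/D$.

- (a) $\mathbb E\|Y^\top Y\|\lesssim n+D\log D$ [20].
- (b) If $n/D\to\infty$ and the $L^4$ and $L^2$ norms of linear forms in a row are uniformly equivalent, then $Y^\top Y\succeq\frac n2\mathrm I$ with probability tending to one [16].
- (c) If $n\le D$, then $\mathbb E\|G-\mathrm I\|\lesssim(\log n\cdot\mathbb E\max_a\sum_{b\ne a}G_{ab}^2)^{1/2}$, provided that the right side is at most one [21, Thm. 5.62].

From now on $D=D_q$, $y=y_q$, and $Y$ has rows $y(x_i)^\top$. Put $G_j=(P_j(x_a\cdot x_b))_{a,b}$ and $G=G_q$. Let $Z$ contain the values at the nodes of the bases $y_1,\dots,y_{q-1}$. It has $D_<\lesssim d^{q-1}$ columns, and none if $q=1$.

Set $\tau_d=n/D$ and $\kappa=(1+\tau_d)\log^2d$. Considering $\tau_d\le1$ and $\tau_d\ge1$ separately gives
$$
\kappa\lesssim d^{1/4}\log^2d,\qquad \kappa^4D_</n\lesssim d^{-1/4}\log^8d. \tag{A1}
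$$
For fixed $x_a$, the off-diagonal entries in row $a$ of $G$ are independent and centred, with variance $1/D$. Hence
$$
\mathbb E\,\mathbf 1^\top G\mathbf 1=n,\qquad \mathbb E|(G-\mathrm I)\mathbf 1|^2\le n\tau_d,\qquad \mathbb E|G\mathbf 1|^2=\mathbb E\operatorname{tr}G^2\le n(1+\tau_d). \tag{A2}
$$

**Lemma A.1 (Rotation).** *Let the vector $u(X)$ and the matrix $B(X)$ be bounded and invariant under simultaneous rotation of the nodes. For $g\in L^2(\nu)$,*
$$
\mathbb E\,u^\top g=I(g)\,\mathbb E\,u^\top\mathbf 1,\qquad \mathbb E\,g^\top Bg=\sum_j\|g_j\|^2\,\mathbb E\operatorname{tr}(BG_j).
$$

*Proof.* Replace $X$ by $OX$ for an independent Haar rotation $O$. Then $\mathbb E_Og(Ox)=I(g)$, and Schur orthogonality gives $\mathbb E_O[g(Ox)g(Ox')]=\sum_j\|g_j\|^2P_j(x\cdot x')$. ∎

**Lemma A.2 (Good event).** *We have $\mathbb E\sup_{j>q}\|G_j-\mathrm I\|\to0$. With $J=12q+4$, the rotation-invariant event $\mathcal E$ on which*
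$$
\max_{q<j\le J}\|G_j-\mathrm I\|\le d^{-1/4},\qquad \sup_{j>J}\|G_j-\mathrm I\|\le n^{-2},\qquad \|G\|\le\kappa,\qquad Z^\top Z\succeq\tfrac n2\mathrm I
$$
*has probability tending to one.*

*Proof.* For $q<j\le J$ and every $\delta>0$, (F2) gives $\mathbb E\max_{a\ne b}P_j(x_a\cdot x_b)^2\lesssim d^\delta/D_j$. Since $n/D_j\lesssim d^{-3/4}$, (F4c) yields $\mathbb E\|G_j-\mathrm I\|\lesssim d^{-1/3}$.

Outside an event of probability $O(n^2e^{-\sqrt d/2})$, all $|x_a\cdot x_b|$ with $a\ne b$ are at most $d^{-1/4}$. For such arguments and all $j>J$, (F1) gives $|P_j(t)|\le\mathbb E(t^2+\xi^2)^{J/2}\lesssim d^{-J/4}=o(n^{-3})$. On the exceptional event we use $\|G_j\|\le n$.

The last two conditions follow from (F4a), (F4b) and (F2). ∎

Expand $k_\ell(x,x')=\sum_jb_jP_j(x\cdot x')$, and put $\gamma=\sum_{j>q}b_j$ and $\theta_j=b_j/\gamma$.

**Lemma A.3 (Kernel coefficients).** *The $b_j$ are non-negative and sum to one. For large $d$, uniformly in $\ell\in L_d$, we have $\gamma\gtrsim1$, $\theta_q=\vartheta(\ell)+O(1/d)$, and $\theta_j\ge d^{-1/100}$ for $m<j<q$.*

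*Proof.* Write $t^i=\sum_jp_{ij}P_j(t)$. The recurrence
$$
(2j+d-2)\,tP_j=(j+d-2)P_{j+1}+jP_{j-1}
$$
shows that $(p_{ij})_j$ is a probability vector, and that $p_{ii}=1-O(1/d)$ for $i\le2q+2$. For $i>2q+2$ and $j\le q$,
$$
p_{ij}=D_j\,\mathbb E[t^iP_j(t)]\le D_q\,\mathbb Et^{2q+2}=O(1/d).
$$
Thus $b_j=c_j(\ell)+O(1/d)$ for $j\le q$.

The mixed Poisson tail $\sum_{i>q}c_i(\ell)$ is at least its positive value at $\ell_+$. For $(\log d)^{-1/4}\le\ell\le\ell_+$, restricting $M$ to a compact set of positive mass gives $c_j(\ell)\gtrsim e^{-C\sqrt{\log d}}$. ∎

**Lemma A.4 (Quadratic forms).** *For a fixed $D\times D$ matrix $B$, $\operatorname{Var}_\nu(y^\top By)\lesssim d^{-1/2}D^2\|B\|^2$.*

*Proof.* Consider the map $B\mapsto y^\top By$, from matrices with the Frobenius norm to $L^2(\nu)$. Its composition with its adjoint has kernel $D^2P_q(x\cdot x')^2$. By (F1) and (F2), the eigenvalue of this kernel on $\mathcal H_j$, for $j\ge1$, is
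$$
D^2\,\mathbb E[P_q^2P_j]\le D^2(\mathbb EP_q^4)^{1/2}D_j^{-1/2}\lesssim Dd^{-1/2}.
$$
Finally, $\|B\|_F^2\le D\|B\|^2$. ∎

### A.2 A One-Parameter Model

For $\theta$ in a bounded subset of $[0,\infty)$, define
$$
H=\mathrm I+\theta G,\qquad R=R_\theta=H^{-1},\qquad \eta=\theta/D,\qquad \Sigma=\eta(\mathrm I+\eta Y^\top Y)^{-1}.
$$
The residual of a function $g$ and the predictive variance are
$$
\varepsilon_g(x)=g(x)-y(x)^\top\Sigma Y^\top g,\qquad \omega(x)=1+y(x)^\top\Sigma y(x)\ge1 .
$$
A superscript $(i)$ means that node $i$ has been deleted. Write $\omega_i=\omega^{(i)}(x_i)$ and $\varepsilon_{g,i}=\varepsilon_g^{(i)}(x_i)$. Block inversion gives
$$
\begin{gathered}
R_{ii}=\frac1{\omega_i},\qquad (Rg)_i=\frac{\varepsilon_{g,i}}{\omega_i},\qquad g^\top Rg'-(g^\top Rg')^{(i)}=\frac{\varepsilon_{g,i}\,\varepsilon_{g',i}}{\omega_i},\\
\varepsilon_g^{(i)}(x)-\varepsilon_g(x)=y(x)^\top\Sigma^{(i)}y(x_i)\,\frac{\varepsilon_{g,i}}{\omega_i}.
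\end{gathered}\tag{A3}
$$

Call a sequence of functions *tame* if its $L^p(\nu)$ norms are bounded for each $p<\infty$.

**Lemma A.5 (Leave-one-out bounds).** *For tame functions the following hold.*

*(a) For each $p$, $\|\varepsilon_g\|_{L^p(\mathbb P\otimes\nu)}\lesssim(1+\tau_d)^{1/2}$. Also $\operatorname{Var}(g^\top Rg')\lesssim n(1+\tau_d)^2$.*

*(b) $\mathbb E|Z^\top R\mathbf 1|^2\lesssim nD_<(1+\tau_d)^2$.*

*(c) Suppose that $\tau_d$ is bounded. Let $\Phi$ be the $\nu$-integral of a product of at most four residuals, each computed from a fixed subset of at most $n$ out of $2n$ independent nodes. Then $\operatorname{Var}\Phi\lesssim n/D^2$.*

*Proof.* (a) The polynomial $g-\varepsilon_g$ has degree $q$ and norm $|\Sigma Y^\top g|\le\sqrt\eta\,|g_X|$. Apply (F2), and then (F3) with (A3).

(b) For each basis function $g$ in $Z$, the variable $g^\top R\mathbf 1$ is centred by Lemma A.1. Apply (a).

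(c) Fix a node $x_j$. Write each residual that uses it as $\varepsilon_g^{(j)}-\delta$, with $\delta$ given by (A3), and expand the product.

Since $|\Sigma^{(j)}y(x_j)|\le\eta\sqrt D$, every $L^p(\mathbb P\otimes\nu)$ norm of $\delta$ is $O(D^{-1/2})$. Terms with two or more factors $\delta$ are therefore $O(1/D)$ in $L^2(\mathbb P)$.

A term with exactly one such factor equals $\pm\,b^\top\Sigma^{(j)}y(x_j)\,\varepsilon_{g,j}/\omega_j$. Here $b=\int yF\,\mathrm d\nu$, and $F$ is the product of the other factors. The vector $b$ does not depend on $x_j$, and $|b|\le\|F\|$. Applying (F2) in the variable $x_j$ shows that this term is $O(\eta)=O(1/D)$ in $L^2(\mathbb P)$. Now use (F3). ∎

### A.3 Reduction to the One-Parameter Model

Put
$$
\theta=\theta_q,\qquad \Delta=\sum_{j>q}\theta_j(G_j-\mathrm I),\qquad A=H+\Delta+\sum_{m<j<q}\theta_jG_j .
$$
Then $K_\ell=\gamma A+\sum_{j\le m}b_jG_j$. Let $N_1$ be an orthonormal basis of the orthogonal complement of the columns of $Z$ of degrees $1,\dots,m$, and let $W=N_1(N_1^\top AN_1)^{-1}N_1^\top$.

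A rule with weights $w$ that is exact on $\pi$ has squared worst-case error $\gamma w^\top Aw$. Minimising this, and eliminating the constant in $S_\ell$, gives
$$
\mu_\ell=\frac{\mathbf 1^\top Wf}{\mathbf 1^\top W\mathbf 1},\qquad \sigma_\ell^2=\frac\gamma{\mathbf 1^\top W\mathbf 1},\qquad \gamma S_\ell=f^\top Wf-\frac{(\mathbf 1^\top Wf)^2}{\mathbf 1^\top W\mathbf 1}. \tag{A4}
$$

**Proposition A.6 (Reduction).** *Uniformly in $\ell\in L_d$,*
$$
\mathbf 1^\top Wf=\mathbf 1^\top Rh+o_P(\sqrt n),\qquad \mathbf 1^\top W\mathbf 1=\mathbf 1^\top R\mathbf 1+o_P(n),\qquad f^\top Wf=h^\top Rh+o_P(n),
$$
$$
\log\det(N^\top K_\ell N/\gamma)=\log\det H+o_P(n).
$$

*Proof.* We work on $\mathcal E$, where $\|\Delta\|\lesssim d^{-1/4}$ and $\|W\|\le2$.

*Step 1: the determinant.* The matrix $N^\top K_\ell N/\gamma=N^\top AN$ arises from $H$ by adding $\Delta$, adding a matrix of rank at most $D_<$, and compressing to codimension $Q\le D_<+1$. All eigenvalues involved lie in $[1/2,Cn]$. By interlacing, the log-determinants differ by $O(n\|\Delta\|+(D_<+1)\log n)=o(n)$.

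*Step 2: fixed parameters.* Deleting the terms $j>J$ from $\Delta$ changes $W$ by $O(n^{-2})$, which is negligible. We then regard $z=(\theta_j)_{m<j\le J}$ as free parameters. They range over $[d^{-1/100},C]$ for $j<q$, over $[0,C]$ for $j=q$, and over $[0,1]$ for $j>q$. Define
$$
F_1=\frac{\mathbf 1^\top Wf-\mathbf 1^\top Rh}{\sqrt n},\qquad F_2=\frac{\mathbf 1^\top(W-R)\mathbf 1}n,\qquad F_3=\frac{f^\top Wf-h^\top Rh}n .
$$
We claim that $\mathbb E[1_{\mathcal E}|F_i(z)|]\lesssim d^{-1/10}$ for every $z$.

Let $\Gamma$ be diagonal, with entries $0$ in degrees $1\le j\le m$ and $D_j/\theta_j$ in degrees $m<j<q$. With $R'=(H+\Delta)^{-1}$, the Woodbury identity gives
$$
W=R'-R'Z(\Gamma+Z^\top R'Z)^{-1}Z^\top R' .
$$
Let $W_0$ be the same matrix with $\Delta=0$. The resolvent identity gives $W-W_0=-W\Delta W_0$, which has norm $O(d^{-1/4})$. The matrix $R-W_0$ lies between $0$ and $\mathrm I$ and has rank at most $D_<$. The smallest eigenvalues of $Z^\top RZ$ and $Z^\top R'Z$ are $\gtrsim n/\kappa$.

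By Lemma A.5(b),
$$
\mathbb E\big[1_{\mathcal E}|(R-W_0)\mathbf 1|^2\big]\le\mathbb E\big[1_{\mathcal E}\mathbf 1^\top(R-W_0)\mathbf 1\big]\lesssim\frac\kappa n\,\mathbb E|Z^\top R\mathbf 1|^2\lesssim\kappa^3D_< .
$$
This proves the claim for $F_2$.

For $F_1$, apply Lemma A.1 to $B=1_{\mathcal E}uu^\top$ with $u=(W-R)\mathbf 1$. By (A1),
$$
\mathbb E\big[1_{\mathcal E}(u^\top h)^2\big]\lesssim\kappa\,\big(nd^{-1/2}+\kappa^3D_<\big)\lesssim nd^{-1/5}.
$$
It remains to bound $\mathbf 1^\top Wf_{\rm lo}$. We have $Z^\top W\mathbf 1=\Gamma\beta$, where $\beta=(\Gamma+Z^\top R'Z)^{-1}Z^\top R'\mathbf 1$. Since $\beta^\top Z^\top R'Z\beta\le\mathbf 1^\top R'\mathbf 1\le2n$, we get $|\beta|^2\lesssim\kappa$. For $m<j<q$ it follows that
$$
\mathbf 1^\top WG_jW\mathbf 1\le D_j|\beta|^2/\theta_j^2\lesssim\kappa D_<d^{1/50}\lesssim nd^{-1/5}.
$$
Lemma A.1 now gives the claim for $F_1$.

For $F_3$, the inequality $Z^\top WZ\preceq\Gamma$ gives $f_{\rm lo}^\top Wf_{\rm lo}\lesssim D_<d^{1/100}$. The cross term $f_{\rm lo}^\top Wh$ is then bounded by Cauchy–Schwarz. Next, $|h^\top(W-W_0)h|\lesssim d^{-1/4}|h_X|^2$. Finally, Lemma A.1 and the rank bound give $\mathbb E[1_{\mathcal E}h^\top(R-W_0)h]\lesssim\kappa D_<$. The claim follows.

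*Step 3: uniformity.* Fix a small constant $c>0$. Cover the parameter set by $(\log d)^{O(1)}$ boxes. Their sides are $[0,1]$ for $j>q$ and of the form $[a,(1+c)a]$ for $j\le q$, with the additional side $[0,c/n]$ for $j=q$.

Consider the complex polydisc that has the same centre $z_0$ as a box and radii equal to twice its half-widths. On this polydisc,
$$
\big\|A(z_0)^{-1/2}\big(A(z)-A(z_0)\big)A(z_0)^{-1/2}\big\|\le\tfrac12,
$$
and likewise for $H$. Hence $W$ and $R$ are analytic there, with norm at most $4$. So $|F_i|\lesssim\Xi:=n+|f_X|^2+|h_X|^2$ on the polydisc.

A Taylor polynomial of degree $O(\log d)$ therefore approximates $F_i$ on the box to within $\Xi n^{-3}$. Expansion in Legendre polynomials bounds the supremum of this polynomial by $(\log d)^{O(1)}$ times its mean absolute value on the box. By Step 2 and Fubini's theorem,
$$
\mathbb E\Big[1_{\mathcal E}\sup_z|F_i(z)|\Big]\le(\log d)^{O(1)}\big(d^{-1/10}+n^{-2}\big)\to0.\qquad∎
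$$

### A.4 Limits in the One-Parameter Model

Write $T(\theta)=n^{-1/2}\,\mathbf 1^\top R_\theta h$.

**Proposition A.7 (The case $\tau<\infty$).** *Uniformly on bounded sets of $\theta\ge0$, in probability,*
$$
\frac{\mathbf 1^\top R\mathbf 1}n\to\langle r_\theta\rangle,\qquad \frac{h^\top Rh}n\to\langle r_\theta e\rangle,\qquad \frac{\log\det H}n\to-\langle\log r_\theta\rangle .
$$
*For each $\theta$, $T(\theta)\Rightarrow\mathcal N(0,\langle r_\theta^2e\rangle)$. On bounded intervals $T$ is Hölder continuous of order $1/4$, with a constant that is $O_P(1)$.*

*Proof.* In Steps 1 to 4, $\theta$ is fixed.

*Step 1: truncation.* Truncate $f_{>q}$ at a fixed height, project onto degrees above $q$, and renormalise. The result is tame by (F2). By uniform integrability, a large enough height puts it within any given $\delta$ of $f_{>q}$ in $L^2$, for all $d$.

This replacement changes $h^\top Rh/n$ by $O(\delta)$ in $L^1$. By Lemmas A.1 and A.2, it changes $T(\theta)$ by $O(\delta)$ in $L^2$. For fixed $\theta$ we may thus assume that $h$ is tame.

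*Step 2: the spectrum.* By Lemma A.4, $\omega_i-1-\operatorname{tr}\Sigma^{(i)}\to0$ in $L^2$. Deleting a node changes $\operatorname{tr}\Sigma$ by at most $\eta$ and, by interlacing, $\operatorname{tr}R$ by at most one. So $\operatorname{tr}\Sigma$ and $\operatorname{tr}R/n$ have vanishing variance by (F3).

Let $a_d=\mathbb E\operatorname{tr}R/n=\mathbb E\,\omega_i^{-1}$. Since $\operatorname{tr}\Sigma=\eta(D-n+\operatorname{tr}R)$, every limit point $a$ of $a_d$ solves
$$
a\,\big(1+\theta(1-\tau+\tau a)\big)=1. \tag{A5}
$$
This is the Marchenko–Pastur equation, and its only positive root is $\langle r_\theta\rangle$. Hence $\operatorname{tr}R/n$ and $\omega_i^{-1}$ tend to $\langle r_\theta\rangle$ in probability.

*Step 3: quadratic forms.* We have $\int\varepsilon_1\,\mathrm d\nu=1$. So (A3) gives $\mathbb E\,\mathbf 1^\top R\mathbf 1/n=\mathbb E[\varepsilon_{1,i}/\omega_i]\to\langle r_\theta\rangle$, and the variance vanishes by Lemma A.5(a).

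These limits hold for every $\theta$. Consequently both the empirical spectral measure of $G$ and its spectral measure at $\mathbf 1/\sqrt n$ converge weakly, in probability, to the Marchenko–Pastur law. Together with $\operatorname{tr}G=n$, this gives the limit of the determinant.

Lemmas A.1 and A.2 now give
$$
\begin{aligned}
\mathbb E\,h^\top Rh/n&=\mathbb E\operatorname{tr}\big(R(\mathrm I+\theta_*G)\big)/n+o(1)\to\langle r_\theta e\rangle,\\
\mathbb E\,T(\theta)^2&=\mathbb E\,\mathbf 1^\top R(\mathrm I+\theta_*G)R\mathbf 1/n+o(1)\to\langle r_\theta^2e\rangle .
\end{aligned}
$$
For $\theta>0$ the spectral functions here are bounded. For $\theta=0$ we use $\operatorname{tr}G=n$ and (A2). The variance of $h^\top Rh/n$ vanishes by Lemma A.5(a).

*Step 4: normality.* Let $\mathbb E_i$ denote conditioning on $x_1,\dots,x_i$. By Lemma A.1, $\mathbb ET(\theta)=0$. So (A3) gives
$$
T(\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\mathbb E_i-\mathbb E_{i-1})\frac{\varepsilon_{1,i}\,\varepsilon_{h,i}}{\omega_i}.
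$$
Replacing $\omega_i^{-1}$ by $\langle r_\theta\rangle$ changes each summand by $o(1)$ in $L^2$, uniformly in $i$. Martingale differences are orthogonal, so the total change in $T(\theta)$ is also $o(1)$ in $L^2$.

The new summands are $\langle r_\theta\rangle\big(\phi_i(x_i)-I(\phi_i)\big)$, where
$$
\phi_i(x)=\mathbb E_{i-1}\big[\varepsilon_1^{(i)}(x)\,\varepsilon_h^{(i)}(x)\big].
$$
They have bounded fourth moments, and their conditional variances are $\langle r_\theta\rangle^2\big(I(\phi_i^2)-I(\phi_i)^2\big)$.

Let a tilde indicate that $x_{i+1},\dots,x_n$ have been resampled independently. Then
$$
I(\phi_i^2)=\mathbb E_{i-1}\int\varepsilon_1^{(i)}\varepsilon_h^{(i)}\tilde\varepsilon_1^{(i)}\tilde\varepsilon_h^{(i)}\,\mathrm d\nu .
$$
By Lemma A.5(c), both $I(\phi_i^2)$ and $I(\phi_i)$ have variance $O(n/D^2)=o(1)$, uniformly in $i$. The average conditional variance therefore differs from its mean by $o_P(1)$. That mean tends to $\langle r_\theta^2e\rangle$ by Step 3. The martingale central limit theorem [8, Cor. 3.1] gives the asserted limit.

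*Step 5: uniformity.* The three quantities in the first assertion are monotone in $\theta$ and have continuous limits. Their convergence is therefore uniform on bounded sets.

For the original $h$, use $\partial_\theta R=-RGR$, Lemma A.1 and (A2):
$$
\mathbb E\big[1_{\mathcal E}T'(\theta)^2\big]\lesssim\frac1n\mathbb E\,\mathbf 1^\top G^2(\mathrm I+G)R^4\mathbf 1\le\Big(1+\frac1\theta\Big)\frac{\mathbb E|G\mathbf 1|^2}n\lesssim1+\frac1\theta .
$$
Hence $\int_0^C\theta^{1/2}T'(\theta)^2\,\mathrm d\theta=O_P(1)$. The Hölder bound follows by Cauchy–Schwarz. ∎

**Proposition A.8 (The case $\tau=\infty$).** *Uniformly on bounded sets of $\theta\ge0$,*
$$
\mathbf 1^\top R\mathbf 1=n+o_P(n),\qquad h^\top Rh=n+f_q^\top Rf_q+o_P(n),\qquad \log\det H=o(n),
$$
$$
\mathbf 1^\top Rf_{>q}=\mathbf 1^\top f_{>q}+o_P(\sqrt n).
$$
*Moreover, there are events $\mathcal E'$ of probability tending to one such that, for every $L\ge0$,*
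$$
\mathbb E\Big[1_{\mathcal E'}\sup_{\theta\ge L/\tau_d}|\mathbf 1^\top R_\theta f_q|\Big]\lesssim\frac{\sqrt n\,\|f_q\|}{1+L}. \tag{A6}
$$

*Proof.* Let $\mathcal E'=\mathcal E\cap\{Y^\top Y\succeq\frac n2\mathrm I\}$. This event is rotation invariant, and its probability tends to one by (F4b). On $\mathcal E'$ the non-zero eigenvalues of $G$ are at least $\tau_d/2$.

Let $\Pi$ be the projection onto the range of $G$. Then $|\Pi\mathbf 1|^2=O_P(D)$ by (A2), and $|\Pi f_{>q}|^2=O_P(D)$ by Lemma A.1. The matrix $R$ is a contraction that acts as the identity on $\ker G$, and $\Pi f_q=f_q$. Uniform integrability gives $n^{-1}\sum_if_{>q}(x_i)^2\xrightarrow{P}1$. These facts prove the first two estimates. By concavity, $0\le\log\det H\le D\log(1+\theta\tau_d)=o(n)$.

On $\mathcal E'$ we have
$$
|RGR\mathbf 1|\le\frac{|G\mathbf 1|}{(1+\theta\tau_d/2)^2},\qquad |G^{1/2}RGR\mathbf 1|\le\frac{|G\mathbf 1|}{\theta^{1/2}(1+\theta\tau_d/2)^{3/2}} .
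$$
Apply Lemma A.1 and (A2), and integrate in $\theta$. The first inequality gives
$$
\mathbb E\Big[1_{\mathcal E'}\sup_\theta|\mathbf 1^\top(R_\theta-\mathrm I)f_{>q}|\Big]\lesssim\sqrt{n/\tau_d}.
$$
Since $R_\theta f_q\to0$ as $\theta\to\infty$, the second bounds the left side of (A6) by a multiple of
$$
\sqrt n\,\|f_q\|\int_L^\infty u^{-1/2}(1+u/2)^{-3/2}\,\mathrm du.\qquad∎
$$

### A.5 Results on Cubature

Suppose first that $\tau<\infty$. Combine (A4), Lemma A.3 and Propositions A.6 and A.7. Uniformly in $\ell\in L_d$, with $\theta=\vartheta(\ell)$,
$$
\sqrt n\,\mu_\ell=\frac{T(\theta)}{\langle r_\theta\rangle}+o_P(1),\qquad ns_\ell^2=U(\theta)+o_P(1),\qquad \Lambda(\ell)=\Lambda_\infty(\theta)+o_P(1), \tag{A7}
$$
where $\Lambda_\infty(\theta)=\log\langle r_\theta e\rangle-\langle\log r_\theta\rangle$. The factor $\gamma$ cancels from both $s_\ell$ and $\Lambda$.

**Proof of Theorem 2.7.** The limits follow from (A7) and Proposition A.7. With covariances taken under the Marchenko–Pastur law,
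$$
V-U=\frac{\operatorname{Cov}(r_\theta,r_\theta e)}{\langle r_\theta\rangle^2},\qquad U-(1+\theta_*)=\frac{\operatorname{Cov}(r_\theta,e)}{\langle r_\theta\rangle}.
$$
For $\theta>0$ the function $r_\theta$ is strictly decreasing. The function $r_\theta e$ is strictly increasing if $\theta<\theta_*$, constant if $\theta=\theta_*$, and strictly decreasing if $\theta>\theta_*$. Chebyshev's association inequality gives the stated signs. It also gives $V<U$ when $\tau>0$ and $0<\theta<\theta_*$.

If $\tau=0$, then $\langle r_\theta\rangle=1/(1+\theta)$, and
$$
(1+\theta)R\mathbf 1-\mathbf 1=\theta R(\mathrm I-G)\mathbf 1 .
$$
Lemma A.1 and (A2) show that $(1+\theta)T(\theta)-T(0)\xrightarrow{P}0$. The Hölder bound makes this uniform on bounded sets. Hence $\sqrt n\,\mu_\ell=T(0)+o_P(1)$ uniformly in $\ell$. ∎

**Proof of Theorem 2.3.** The case $\tau=0$ is contained in Theorem 2.7.

Let $0<\tau<\infty$. Differentiation gives
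$$
\Lambda_\infty'(\theta)=-\frac{\operatorname{Cov}(tr_\theta,\,r_\theta e)}{\langle r_\theta e\rangle}.
$$
The function $tr_\theta(t)$ is strictly increasing. So $\Lambda_\infty$ decreases strictly on $[0,\theta_*]$ and increases strictly afterwards. The sets $\vartheta(L_d)$ exhaust $(0,\Theta]$, so (A7) implies
$$
\vartheta(\hat\ell)\xrightarrow{P}\min(\theta_*,\Theta).
$$
Now apply Theorem 2.7. If $\theta_*\le\Theta$, then $r_{\theta_*}e=1$ and $V(\theta_*)=U(\theta_*)=1/\langle r_{\theta_*}\rangle$. This equals $v$ by (A5). If $\theta_*>\Theta$, we obtain (ii).

Let $\tau=\infty$. By Propositions A.6 and A.8, uniformly in $\ell$ and with $\theta=\theta_q$,
$$
ns_\ell^2=1+\frac{f_q^\top Rf_q}n+o_P(1),\qquad \Lambda(\ell)=\log\Big(1+\frac{f_q^\top Rf_q}n\Big)+o_P(1).
$$
On $\mathcal E'$ we have $f_q^\top Rf_q\le f_q^\top f_q/(1+\theta\tau_d/2)$. Hence $\Lambda=o_P(1)$ uniformly on $[\ell_+/2,\ell_+]$. It follows that $f_q^\top Rf_q=o_P(n)$ at $\hat\ell$, and so $ns^2_{\hat\ell}\xrightarrow{P}1$.

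We claim that also $\mathbf 1^\top Rf_q=o_P(\sqrt n)$ at $\hat\ell$. If $\theta_*=0$, this is (A6) with $L=0$. If $\theta_*>0$, use
$$
f_q^\top Rf_q\ge\frac{(f_q^\top f_q)^2}{f_q^\top f_q+\theta f_q^\top Gf_q}.
$$
Here $f_q^\top f_q/n\xrightarrow{P}\theta_*$, and $f_q^\top Gf_q=O_P(n\tau_d)$ by Lemma A.1 and (A2). Therefore $\theta\tau_d\xrightarrow{P}\infty$ at $\hat\ell$, and (A6) proves the claim.

Consequently $\sqrt n\,\mu_{\hat\ell}=n^{-1/2}\sum_if_{>q}(x_i)+o_P(1)$. This tends in law to $\mathcal N(0,1)$ by Lindeberg's theorem.

The total variation statement follows in all cases of (i) because $n-Q\to\infty$. ∎

**Proof of Corollary 2.4.** By Theorem 2.3, $(\mu_{\hat\ell}-I(f))/s_{\hat\ell}$ tends to a centred normal law. Its variance is one in case (i) and less than one in case (ii). The Student quantiles tend to the normal quantiles. ∎

**Proof of Proposition 2.5.** Here $f$ is the original integrand, including its component in $\pi$. Averaging over $O$ for fixed $X$ turns the squared error into $w^\top\big(\sum_{j\ge1}\|f_j\|^2G_j\big)w$. On $\mathcal E$ this is at least
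$$
(1-d^{-1/4})\,w^\top\big(\mathrm I+\|f_q\|^2G\big)w\ \ge\ \frac{1-d^{-1/4}}{\mathbf 1^\top R_{\|f_q\|^2}\mathbf 1},
$$
because $\mathbf 1^\top w=1$. By Propositions A.7 and A.8, $n$ times the right side tends to $v$ in probability. Fatou's lemma completes the proof. ∎

**Proof of Corollary 2.6.** For each $\delta>0$, the expansions of $\Lambda$ above provide a fixed interval of length-scales on which $\Lambda\le\inf\Lambda+\delta$ with probability tending to one. The posterior mass of $\{\Lambda>\inf\Lambda+2\delta\}$ is thus $O_P(e^{-(n-Q)\delta/2})$. A draw $\tilde\ell$ from the posterior is therefore an empirical Bayes length-scale.

Our estimates are uniform in $\ell$, so they apply to $\tilde\ell$. The proof of Theorem 2.3 approximates $\sqrt n\,\mu_{\tilde\ell}$ and $\sqrt n\,\mu_{\hat\ell}$ by the same statistic. Hence $\sqrt n(\mu_{\tilde\ell}-\mu_{\hat\ell})\xrightarrow{P}0$ and $ns_{\tilde\ell}^2\xrightarrow{P}v$. Average over $\tilde\ell$ and use the convexity of the total variation distance. ∎

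## References

[1] Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. *Annals of Probability*, 35(4), 2007.

[2] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences*, 89(11), 1992.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne and D. Sejdinovic. Probabilistic integration: A role in statistical computation? *Statistical Science*, 34(1), 2019.

[5] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[6] L. H. Dicker and M. A. Erdogdu. Maximum likelihood for variance estimation in high-dimensional linear models. In *Artificial Intelligence and Statistics*, 2016.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2), 2021.

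[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] T. Karvonen, C. J. Oates and S. Särkkä. A Bayes–Sard cubature method. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1804.03016.

[10] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3), 2020.

[11] F. M. Larkin. Gaussian measure in Hilbert space and applications in numerical analysis. *Rocky Mountain Journal of Mathematics*, 2(3), 1972.

[12] Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

[13] M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

[14] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

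[15] A. O'Hagan. Bayes–Hermite quadrature. *Journal of Statistical Planning and Inference*, 29(3), 1991.

[16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

[17] A. B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.

[18] F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56(4), 2019.

[19] S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930, 2026.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

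[22] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. In *Advances in Neural Information Processing Systems*, 2022.

[23] W. Xu and M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5(1), 2017.

[24] H. Zhu and C. Li. Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212, 2026.
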